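\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\restate}[2]{\medskip\noindent\textbf{#1.} \emph{#2}}
\DeclareMathOperator{\artanh}{artanh}

\title{Generalization bounds free of width and depth:\\
Which activation functions allow full-rank weights}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove that neural networks with full-rank weight matrices can generalize at a rate that depends on neither width nor depth, and we determine for which activation functions this happens. The only constraint on the weights is that their operator norms are at most one. For softplus networks on the unit ball, the Rademacher complexity is at most $1.3/\sqrt n$. On a ball of any radius, it is at most $n^{-1/2+o(1)}$ whenever $\artanh\sigma'$ is Lipschitz. Among normalized nonlinear activation functions with mild regularity, a vanishing bound free of width and depth exists if and only if $\artanh\sigma'$ is finite and uniformly continuous. Otherwise, as for the hyperbolic tangent, orthogonal networks shatter arbitrarily many points with a fixed margin. The main step shows that a network of any depth is close to one whose depth depends only on the accuracy, the input radius, and the activation function.
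\end{abstract}

\section{Introduction}
A central aim of generalization theory for neural networks is a complexity bound that does not grow with the size of the network. Norm-based bounds \citep{neyshabur15,bartlett17,golowich18,shamir26} and compression-based bounds \citep{arora18,suzuki20} approach this aim when the weight matrices are close to low rank, or close to fixed reference matrices. They grow with the width on the class of orthogonal matrices. Yet networks with high-rank weights also generalize in practice \citep{goldblum20}.

\citet{hashimoto24} addressed this gap by writing a network as a product of Koopman operators on Sobolev spaces. In their bound, an orthogonal matrix contributes the factor $1$. However, each activation layer contributes the norm of its Koopman operator. This norm depends on the width, and the product over layers can be exponential in the depth. They left open how the activation function affects this factor and how to analyze the layers together. The underlying question is the following.
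\begin{quote}
Do networks with orthogonal weights generalize at a rate that is independent of both width and depth?
\end{quote}

In this paper, we answer this question. The answer depends on one function of the activation $\sigma$, namely $\theta=\artanh\sigma'$. Let $n$ be the number of samples and let the inputs have norm at most $B$. If $\theta$ is $K$-Lipschitz, then for every $\alpha<1/2$,
\begin{equation}
\mbox{Rademacher complexity}\le C(\alpha,KB)\,B\,n^{-\alpha}.\label{eq:main}
\end{equation}
This holds for the union of all architectures, with arbitrary biases and arbitrary weight matrices of operator norm at most $1$. Linear functions show that the exponent cannot exceed $1/2$.

For twice differentiable $\sigma$, the condition reads $|\sigma''|\le K(1-\sigma'^2)$. It says that a neuron bends a signal only in proportion to the energy it removes from that signal. The total energy is bounded, so additional layers cannot add unlimited nonlinearity. Smoothness alone does not have this effect. Both softplus and $\tanh$ are analytic, but the first satisfies \eqref{eq:main} and the second admits no vanishing bound of this type.

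Our main contributions are as follows:
\begin{itemize}
\item For a class of holomorphic activation functions that includes softplus, we give a Hilbert space on which every layer has a contractive Koopman operator. This yields the rate $n^{-1/2}$ with an explicit constant, up to a fixed input radius (Subsection~\ref{sub:hol}).
\item We prove \eqref{eq:main} for every radius and without analyticity. We also show that each such network is a Lipschitz function of a linear map with Frobenius norm at most $1$ (Subsection~\ref{sub:gen}).
\item We give a necessary and sufficient condition on the activation function for generalization free of width and depth (Subsection~\ref{sub:char}).
\end{itemize}

\section{Related works}
\paragraph{Norm-based bounds}
Table~\ref{tab} evaluates existing bounds on orthogonal networks. The closest result is by \citet{vardi22}. For one hidden layer, they proved that operator norms give a width-free bound if $\sigma$ has a suitably convergent power series, and that they do not for the ReLU. They also treated deep networks with power activations. \citet{magen23} obtained a depth-free bound that is exponential in the squared Frobenius norm of the first layer, and hence in the width if that layer is orthogonal. \citet{goujon26} proved that ReLU networks with operator norms at most $1$ are dense in the $1$-Lipschitz maps. Thus the failure of the ReLU is known. The new content of our converse is that it includes smooth activation functions and matches the sufficient condition.

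\paragraph{Compression-based bounds}
Our proof of \eqref{eq:main} compresses the function computed by a network, although its matrices need not be close to low rank. The random encoding follows the approximate description length method of \citet{dg19,dg24}, including their sampling of accuracy levels, which is a form of multilevel Monte Carlo \citep{giles08}. \citet{shamir26} avoided an accumulation of compression errors by charging them to the norm lost in each layer. We use a related energy balance, but need no Frobenius norms.

\paragraph{Koopman-based bounds}
\citet{hashimoto25} extended the framework of \citet{hashimoto24} to bounded domains and nonsmooth activation functions. The product of Koopman norms remains in their bound. The space we use in Subsection~\ref{sub:hol} is the Drury--Arveson space \citep{arveson98}. Its kernel was used for learning by \citet{sss11} and \citet{zhang16}. Bounding composition operators through positivity of kernels is a method of \citet{jury07}.

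\begin{table}[t]
\centering
\caption{Bounds for $L$ orthogonal layers of width $d$ on the unit ball. Logarithmic factors are omitted in the existing bounds.}\label{tab}
\small
\begin{tabular}{c|c|c}
\hline
Authors & Rate & Activation function\\
\hline
\citet{golowich18} & $d^{L/2}\sqrt{L/n}$ & ReLU\\
\citet{bartlett17} & $dL^{3/2}/\sqrt n$ & $1$-Lipschitz\\
\citet{shamir26} & $(Ld^2/n)^{1/4}$ & $1$-Lipschitz\\
\citet{vardi22} & $C_\sigma/\sqrt n$ for $L=1$ & power series\\
\citet{hashimoto24} & $C_d\prod_j\Vert K_{\sigma_j}\Vert/\sqrt n$ & smooth, bi-Lipschitz\\
\hline
Theorem~\ref{thm:hol} & $1.3/\sqrt n$ & softplus\\
Theorem~\ref{thm:gen} & $n^{-1/2+o(1)}$ & $\artanh\sigma'$ Lipschitz\\
\hline
\end{tabular}
\end{table}

\section{Preliminaries}
\subsection{Notation}
We write $\Vert\cdot\Vert$ for the Euclidean and operator norms and $\Vert\cdot\Vert_{\mathrm F}$ for the Frobenius norm. The relation $a\lesssim b$ means $a\le Cb$ for an absolute constant $C$. Other dependences of constants are shown by subscripts. For $\sigma:\R\to\R$ and $b\in\R$, put $\sigma_b(s)=\sigma(b+s)-\sigma(b)$. Scalar functions act on vectors elementwise.

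\subsection{Koopman operator and reproducing kernel Hilbert space}
The Koopman operator of a map $T$ is $K_Th=h\circ T$. For $R>0$, let $\mathcal D_R$ be the reproducing kernel Hilbert space on the open Euclidean ball of radius $R$ with kernel
\[
k_R(x,y)=\frac{R^2\ip{x,y}}{R^2-\ip{x,y}}=\sum_{m\ge1}R^{2-2m}\ip{x,y}^m .
\]
We use the same symbol in every dimension. The function $\ip{v,\cdot}$ has norm $\Vert v\Vert$ in $\mathcal D_R$. We have $\Vert K_T\Vert\le1$ if and only if the kernel $k_R(x,y)-k_R(Tx,Ty)$ is positive semidefinite.

\subsection{Problem setting}
We consider networks
\begin{equation}
z_0(x)=x,\quad z_j(x)=\sigma(W_jz_{j-1}(x)+b_j),\quad f(x)=\ip{v,z_L(x)-z_L(0)},\label{eq:nn}
\end{equation}
where $W_j\in\R^{d_j\times d_{j-1}}$. We subtract $z_L(0)$ because the biases are unbounded. Adding an output offset in $[-c,c]$ increases our bounds by at most $c/\sqrt n$.

Let $F(\sigma)$ be the set of all functions \eqref{eq:nn} with $\Vert W_j\Vert\le1$ and $\Vert v\Vert\le1$, over \emph{all} depths, widths, and biases. Let $F_{\mathrm{orth}}(\sigma)$ be the subset in which every $W_j$ is square and orthogonal. For independent uniform signs $\xi_i$, put
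\[
R_n(F,B)=\sup_{d_0}\ \sup_{x_i\in\R^{d_0},\,\Vert x_i\Vert\le B}\ \E\bigg[\sup_{f\in F}\frac1n\sum_{i=1}^n\xi_if(x_i)\bigg].
\]

\begin{assumption}\label{as:uc}
The function $\sigma$ is $C^1$, $|\sigma'|<1$ everywhere, and $\theta=\artanh\sigma'$ is uniformly continuous. We put $\mu(u)=\sup_{|z-z'|\le u}|\theta(z)-\theta(z')|$.
\end{assumption}
\begin{assumption}\label{as:lip}
Assumption~\ref{as:uc} holds and $\mu(u)\le Ku$ for all $u\ge0$.
\end{assumption}
These assumptions allow $\sup|\sigma'|=1$, so signals need not decay with depth.

\begin{example}
The softplus $\log(1+e^z)$ has $\theta'=\sigma'/(1+\sigma')\le1/2$. The same bound holds for the smooth Leaky ReLU $az+(1-a)\log(1+e^z)$ with $0<a<1$. The functions $\log\cosh z$ and $\sqrt{1+z^2}$ satisfy Assumption~\ref{as:lip} with $K=1$.
\end{example}

\section{Size-free bounds of Rademacher complexity}
We first treat a case in which each layer can be bounded separately. We then analyze all layers together, and finally prove the converse. All proofs are in Appendix~\ref{ap}.

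\subsection{Bound for holomorphic activation functions ($B<R$)}\label{sub:hol}
\begin{theorem}[First Main Theorem]\label{thm:hol}
Suppose that $\sigma$ extends holomorphically to the strip $|\operatorname{Im}z|<R$ and that $|\sigma'|\le1$ there. Then every $f\in F(\sigma)$ has norm at most $1$ in $\mathcal D_R$. For $B<R$,
\[
R_n(F(\sigma),B)\le\frac{B}{\sqrt{n(1-B^2/R^2)}}.
\]
\end{theorem}
For softplus, $|\sigma'(z)|=|1+e^{-z}|^{-1}\le1$ if $|\operatorname{Im}z|<\pi/2$. This gives $1.3/\sqrt n$ on the unit ball, compared with $1/\sqrt n$ for linear functions.

\subsection{Bound for arbitrary input radius}\label{sub:gen}
The preceding argument expands the network in a power series, so it stops at $B=R$. The next theorem has no such restriction.

\begin{theorem}[Second Main Theorem]\label{thm:gen}
For each $\alpha<1/2$ there is a constant $C_\alpha$ such that, under Assumption~\ref{as:lip}, for all $B>0$ and $n\ge1$,
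\[
R_n(F(\sigma),B)\le\exp\big(P^{C_\alpha}\big)\,B\,n^{-\alpha},\qquad P=(2+KB)e^{\mu(B)} .
\]
\end{theorem}
The proof has two parts. First, we write the whole network as one linear contraction with a nonlinear feedback. Solving the feedback equation iteratively gives accuracy $\varepsilon$ after $o(\log(1/\varepsilon))$ rounds, whatever the original depth. Second, each round multiplies the description length by only a constant.

The same representation explains why the rank of the matrices does not matter.
\begin{proposition}\label{prop:rank}
Under Assumption~\ref{as:lip}, for every $f\in F(\sigma)$ there is a matrix $V$ with $\Vert V\Vert_{\mathrm F}\le1$ such that, for $\Vert x\Vert,\Vert x'\Vert\le B$,
\[
|f(x)-f(x')|\le\exp\big(9K^2B^2e^{8\mu(B)}\big)\,\Vert V(x-x')\Vert .
\]
\end{proposition}
Discarding the small singular values of $V$, we see that $f$ is within $\varepsilon$ of a function of $O_{\sigma,B}(\varepsilon^{-2})$ linear features, even if every weight matrix is orthogonal.

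The constant in Theorem~\ref{thm:gen} must be at least exponential in $B$.
\begin{proposition}\label{prop:radius}
For softplus, $R_n(F_{\mathrm{orth}}(\sigma),B)\ge B/8-2$ whenever $n\le e^{B/\sqrt8}$.
\end{proposition}

\begin{remark}
The proofs of Theorems~\ref{thm:hol} and \ref{thm:gen} allow a different activation function at each neuron, with common bounds $R$, $K$, and $\mu$. Suppose that $\Vert W_j\Vert\le M_j$ with $M_j\ge1$. Dividing the $j$th layer by $M_1\cdots M_j$ shows that both theorems hold with $B$ replaced by $B\prod_jM_j$.
\end{remark}

\subsection{Characterization of the activation functions}\label{sub:char}
We call $\sigma$ \emph{regular} if $\R$ is a finite union of closed intervals on each of which $\sigma$ is $C^2$, and $\sigma$ is convex or concave near each of $\pm\infty$.

\begin{theorem}[Third Main Theorem]\label{thm:char}\leavevmode
\begin{enumerate}
\item[(a)] Under Assumption~\ref{as:uc}, $R_n(F(\sigma),B)\to0$ as $n\to\infty$ for every $B$.
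\item[(b)] Let $\sigma$ be regular and not affine, with Lipschitz constant exactly $1$. If Assumption~\ref{as:uc} fails, there is $\gamma>0$ with the following property. For every $B>0$ and $n$, there is a dimension $d\ge n$ such that, for each $I\subseteq\{1,\dots,n\}$, some $f\in F_{\mathrm{orth}}(\sigma)$ on $\R^d$ satisfies
\[
f(Be_i)=\gamma B\,\mathbf 1_{i\in I}\qquad(i=1,\dots,n).
\]
In particular, $R_n(F_{\mathrm{orth}}(\sigma),B)\ge\gamma B/2$ for every $n$.
\end{enumerate}
\end{theorem}

\begin{example}
Part (b) applies to the ReLU, Leaky ReLU, ELU, and $\tanh$. It also applies to the sigmoid, GELU, and SiLU after division by their Lipschitz constants. Even $|\sigma'|<1$ is not enough: if $\sigma'$ is the Gaussian distribution function, then $\theta$ grows quadratically and (b) applies.
\end{example}

\paragraph{Comparison to existing bounds}
Theorem~\ref{thm:char} decides when the size dependence of a Koopman-based bound can be removed. For softplus it can. For $\tanh$, no choice of function space removes it, even for orthogonal weights and arbitrarily small inputs.

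\section{Conclusion and discussion}
We showed that operator norms alone control generalization at every width and depth, provided that the curvature of the activation function is dominated by its loss of energy. For regular normalized activation functions, the qualitative form of this condition is also necessary.

Several limitations remain. We reach the exact exponent $1/2$ only in Theorem~\ref{thm:hol}. For softplus, the constant in Theorem~\ref{thm:gen} is doubly exponential in $B$, while the lower bound is singly exponential. The bounds are therefore informative only for normalized inputs and a moderate product of operator norms. Our readout is linear and may be followed by a Lipschitz loss, but we do not treat a general nonlinear function of the last layer. Finally, we have not determined the sharp dependence on depth for activation functions such as $\tanh$.

\appendix
\section{Proofs}\label{ap}

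\subsection{Holomorphic activation functions}
\restate{Theorem~\ref{thm:hol}}{If $\sigma$ is holomorphic with $|\sigma'|\le1$ on $|\operatorname{Im}z|<R$, then $F(\sigma)$ lies in the unit ball of $\mathcal D_R$, and $R_n(F(\sigma),B)\le B/\sqrt{n(1-B^2/R^2)}$ for $B<R$.}

\begin{proof}
By scaling, let $R=1$. The map $x\mapsto z_L(x)-z_L(0)$ is a composition of linear contractions and maps $x\mapsto(\sigma_{\zeta_i}(x_i))_i$ with real $\zeta_i$. Each such map $T$ preserves the unit ball, and
\[
k_1(x,y)-k_1(Tx,Ty)=\frac{\ip{x,y}-\ip{Tx,Ty}}{1-\ip{x,y}}\cdot\frac1{1-\ip{Tx,Ty}}.
\]
Sums and products of positive semidefinite kernels are positive semidefinite, so it suffices to check the first factor. This is immediate for a linear contraction. In the other case, $g_i(s)=\sigma_{\zeta_i}(s)/s$ is holomorphic and bounded by $1$ on the unit disc, and the first factor equals
\[
\sum_ix_iy_i\cdot\frac{1-g_i(x_i)g_i(y_i)}{1-x_iy_i}\cdot\bigg(1+\frac{\sum_{l\ne i}x_ly_l}{1-\ip{x,y}}\bigg).
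\]
The middle kernel is positive semidefinite by Pick's theorem \citep{agler02}. Hence $\Vert K_T\Vert\le1$, and $f$ has norm at most $\Vert v\Vert$. By the reproducing property and Jensen's inequality, the Rademacher average is at most $n^{-1}(\sum_ik_R(x_i,x_i))^{1/2}$.
\end{proof}

\subsection{The network as a feedback system}
In this and the next two subsections, Assumption~\ref{as:uc} holds and $B=1$. The general case follows by replacing $\sigma$ with $\sigma(B\,\cdot)/B$, which replaces $K$ with $KB$ and $\mu(1)$ with $\mu(B)$. Put
\[
t=\tanh\mu(1),\qquad H=(1-t)^{-1}\le e^{2\mu(1)}.
\]
The construction below is a loop transformation in the sense of control theory \citep{desoer75}. It uses the orthogonal $2\times2$ dilation of the slope of each neuron.

Fix a network. For a hidden neuron $\omega$, let $\zeta_\omega$ be its pre-activation at input $0$, and let $\zeta_\omega+s_\omega(x)$ be its pre-activation at $x$. Then $|s_\omega(x)|\le1$. Put $c_\omega=\sigma'(\zeta_\omega)$ and $\kappa_\omega=(1-c_\omega^2)^{1/2}$. Define $\varphi_\omega$ on $[-1,1]$ by
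\[
\sigma_{\zeta_\omega}(s)=c_\omega s+\kappa_\omega^2\varphi_\omega(s),
\]
and extend it continuously by constants. Let $r(s)=\tanh(\theta(\zeta_\omega+s)-\theta(\zeta_\omega))$ on $[-1,1]$ and $r=0$ elsewhere. The addition formula for $\tanh$ gives $\varphi_\omega'=r/(1+c_\omega r)$. Hence $s\mapsto s-c_\omega\varphi_\omega(s)$ has derivative $1/(1+c_\omega r)\in[1/2,H]$, and we can define $\rho_\omega$ on $\R$ by
\[
\rho_\omega(s-c_\omega\varphi_\omega(s))=\varphi_\omega(s).
\]
Its derivative at this point is $r(s)$. Both $\varphi_\omega$ and $\rho_\omega$ vanish at $0$ and are bounded by $H$. Almost everywhere,
\begin{equation}
|\varphi_\omega'(s)|\le H\min\{1,\mu(|s|)\},\qquad|\rho_\omega'(u)|\le\min\{t,\mu(2|u|)\}.\label{eq:der}
\end{equation}

Now let $y=(y_\omega)$ be a free real vector indexed by all hidden neurons. We define linear functions of $(x,y)$ layer by layer:
\[
O^0=x,\quad S^j=W_jO^{j-1},\quad O_\omega=c_\omega S_\omega+\kappa_\omega^2y_\omega,\quad U_\omega=S_\omega-c_\omega y_\omega .
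\]
Here a superscript collects the coordinates of one layer. We regard $S_{\mathrm{out}}=\ip{v,O^L}$ as a neuron in layer $L+1$. Write $\Vert y\Vert_\kappa^2=\sum_\omega\kappa_\omega^2y_\omega^2$, summed over hidden neurons, and write $\Vert y\Vert_{\kappa,j}^2$ for the sum over layers $1,\dots,j$.

\begin{lemma}\label{lem:energy}
For $\omega$ in layer $j\le L+1$,
\begin{equation}
S_\omega^2\le\Vert x\Vert^2+\Vert y\Vert_{\kappa,j-1}^2,\quad
\Vert U\Vert_\kappa^2\le\Vert x\Vert^2+\Vert y\Vert_\kappa^2,\quad
\Vert S\Vert_\kappa\le\Vert x\Vert+2\Vert y\Vert_\kappa.\label{eq:energy}
\end{equation}
Consequently, with sums over earlier layers,
\begin{equation}
S_\omega=\ip{w_\omega,x}+\sum_{\omega'}a_{\omega\omega'}\kappa_{\omega'}y_{\omega'},\qquad
\Vert w_\omega\Vert^2+\sum_{\omega'}a_{\omega\omega'}^2\le1.\label{eq:row}
\end{equation}
For $\Vert x\Vert\le1$, let $y^*_\omega=\varphi_\omega(s_\omega(x))$. At $(x,y^*)$ we have $S_\omega=s_\omega(x)$, $S_{\mathrm{out}}=f(x)$, and $y_\omega^*=\rho_\omega(U_\omega)$. Moreover, $\Vert y^*\Vert_\kappa\le H$ and $\Vert s(x)\Vert_\kappa\le3H$.
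\end{lemma}
\begin{proof}
Expanding the squares gives $O_\omega^2+\kappa_\omega^2U_\omega^2=S_\omega^2+\kappa_\omega^2y_\omega^2$. Summing and using $\Vert W_j\Vert\le1$, we get
\[
\Vert O^j\Vert^2+\Vert U\Vert_{\kappa,j}^2\le\Vert x\Vert^2+\Vert y\Vert_{\kappa,j}^2 .
\]
This implies \eqref{eq:energy}, whose first inequality is equivalent to \eqref{eq:row}. The identities at $y^*$ follow by induction on the layers. Finally, $\Vert y^*\Vert_\kappa\le t\Vert U\Vert_\kappa\le t(1+\Vert y^*\Vert_\kappa)$. So $\Vert y^*\Vert_\kappa\le H$, and \eqref{eq:energy} bounds $\Vert s(x)\Vert_\kappa$.
\end{proof}

\restate{Proposition~\ref{prop:rank}}{Under Assumption~\ref{as:lip}, there is $V$ with $\Vert V\Vert_{\mathrm F}\le1$ such that $|f(x)-f(x')|\le e^{9K^2H^4}\Vert V(x-x')\Vert$ on the unit ball.}

\begin{proof}
Define recursively $M_\omega=w_\omega w_\omega^\top+\sum_{\omega'}a_{\omega\omega'}^2M_{\omega'}$. These matrices are positive semidefinite, with trace at most $1$ by \eqref{eq:row}. Put $\Delta=x-x'$ and
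\[
\nu_j=H^2K^2\sum_{\omega\text{ in layer }j}\kappa_\omega^2\big(s_\omega(x)^2+s_\omega(x')^2\big),\qquad \Pi_j=\prod_{i\le j}(1+\nu_i).
\]
We claim that $|s_\omega(x)-s_\omega(x')|^2\le\Pi_{j-1}\Delta^\top M_\omega\Delta$ in layer $j$, where $s_{\mathrm{out}}=f$. By \eqref{eq:der},
\begin{equation}
|\varphi_\omega(s)-\varphi_\omega(s')|\le HK\max\{|s|,|s'|\}\,|s-s'|.\label{eq:quad}
\end{equation}
Insert this and the claim for earlier layers into \eqref{eq:row}. The Cauchy--Schwarz inequality gives the claim with the factor $1+\sum_{i<j}\nu_i\Pi_{i-1}=\Pi_{j-1}$. Since $\sum_j\nu_j\le18H^4K^2$, we can take $V=M_{\mathrm{out}}^{1/2}$.
\end{proof}

\subsection{Reduction of the depth}
Fix $A\ge1$ and a nondecreasing function $m:[0,1]\to[0,1]$ with $m(0+)=0$. Let $\cH_0=\{\ip{w,\cdot}:\Vert w\Vert\le1\}$. Let $\cH_{k+1}$ consist of the functions on the unit ball that are bounded by $1$ and are finite sums
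\begin{equation}
h=A\Big(\ell+\sum_\omega a_\omega\kappa_\omega\,\psi_\omega\circ h_\omega\Big),\qquad
\sum_\omega a_\omega^2\le1,\qquad\sup_x\sum_\omega\kappa_\omega^2h_\omega(x)^2\le1.\label{eq:class}
\end{equation}
Here $\ell\in\cH_0$, $h_\omega\in\cH_k$, and $\kappa_\omega>0$ are arbitrary. Each $\psi_\omega$ is a Lipschitz function on $[-1,1]$ with $\psi_\omega(0)=0$ and $|\psi_\omega'(s)|\le m(|s|)$.

\begin{lemma}\label{lem:depth}
Let $f\in F(\sigma)$. Distances below are uniform on the unit ball.
\begin{enumerate}
\item[(a)] With $A=2H$ and $m(s)=\min\{1,\mu(16Hs)\}$, the function $f$ is within $Ht^k$ of $8H\cH_k$ for every $k$.
\item[(b)] Under Assumption~\ref{as:lip}, let $A\ge32H^2(1+K)$ and $m(s)=s$. For each $\eta\in(0,1)$ there is $k_0\lesssim H^5(1+K)^2\eta^{-2}$, independent of $f$, such that $f$ is within $\eta^k$ of $8H\cH_{k_0+k}$ for every $k$.
\end{enumerate}
\end{lemma}
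\begin{proof}
Starting from $y=0$, we update all neurons simultaneously by one of the rules
\[
\text{(I)}\quad y_\omega\leftarrow\rho_\omega(U_\omega(x,y)),\qquad\qquad
\text{(II)}\quad y_\omega\leftarrow\varphi_\omega(S_\omega(x,y)).
\]
The sequence of rules does not depend on $x$. Both rules fix $y^*$.

\emph{Form of the iterates.} Suppose that all iterates satisfy $\Vert y-y^*\Vert_\kappa\le H$, as we verify below. Then \eqref{eq:energy} and $|y_\omega|\le H$ give
\[
|S_\omega|,|U_\omega|\le4H,\qquad\Vert S\Vert_\kappa,\Vert U\Vert_\kappa\le5H.
\]
We claim that after $k$ updates, all the functions $S_\omega/(8H)$, $U_\omega/(8H)$, and $S_{\mathrm{out}}/(8H)$ lie in $\cH_k$, with the parameters of (a). This is clear for $k=0$.

An update has the form $y_\omega=8H^2\psi_\omega(h_\omega)$. Under (I), $h_\omega=U_\omega/(8H)$ and $\psi_\omega(s)=\rho_\omega(8Hs)/(8H^2)$. Under (II), we use $S_\omega$ and $\varphi_\omega$ instead. In both cases \eqref{eq:der} gives $|\psi_\omega'(s)|\le m(|s|)$. Substituting into \eqref{eq:row} gives \eqref{eq:class} for the new $S_\omega/(8H)$, with coefficients $a_{\omega\omega'}/2$. The new $U_\omega/(8H)$ has one more term, with $a=-c_\omega/2$ and $\kappa=1$. The last constraint in \eqref{eq:class} holds because $(25+16)/64\le1$. This proves the claim.

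Under Assumption~\ref{as:lip}, $m(s)\le16HKs$. Rescaling $\psi_\omega$ and $\ell$ then gives the claim with the parameters of (b).

\emph{Rule (I).} By \eqref{eq:der} and \eqref{eq:energy}, this rule is a $t$-contraction for $\Vert\cdot\Vert_\kappa$. After $k$ updates,
\[
|S_{\mathrm{out}}-f(x)|\le\Vert y-y^*\Vert_\kappa\le Ht^k .
\]
This proves (a).

\emph{Rule (II).} Fix $x$. Put $e=y-y^*$, $E_j=\Vert e\Vert_{\kappa,j}^2$, and $\tau_j=\Vert s(x)\Vert_{\kappa,j}^2\le9H^2$. By \eqref{eq:energy}, $D=S(0,e)$ satisfies $D_\omega^2\le E_{j-1}$ in layer $j$, and $\Vert D\Vert_\kappa^2\le4E_L$. By \eqref{eq:quad}, the error after one update satisfies $|e'_\omega|\le HK(|s_\omega(x)|+|D_\omega|)|D_\omega|$. With $G=2H^2(1+K)^2$, we obtain
\[
E_j'\le G\sum_{i\le j}(\tau_i-\tau_{i-1})E_{i-1}+4GE_L^2 .
\]
We now use an exponentially weighted norm, as in Bielecki's proof of Picard's theorem, with the dissipated energy $\tau_j$ in the role of time. Let $\lambda=2G/\eta^2$ and $N(e)=\max_j\exp(-\lambda\tau_j)E_j$. Since
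\[
\sum_{i\le j}(\tau_i-\tau_{i-1})\exp(\lambda\tau_{i-1})\le\exp(\lambda\tau_j)/\lambda,
\]
we have
\[
N(e')\le\tfrac12\eta^2N(e)+4G\exp(18\lambda H^2)N(e)^2 .
\]
Thus $N(e')\le\eta^2N(e)$ whenever $N(e)\le\beta:=\eta^2\exp(-18\lambda H^2)/(8G)$.

Because $t\le\exp(-1/H)$, some $k_0\lesssim\lambda H^3$ updates of type (I) give $N(e)\le E_L\le\beta$ for every $x$. After $k$ further updates of type (II),
\[
E_L\le\exp(9\lambda H^2)\,\beta\,\eta^{2k}\le\eta^{2k}.
\]
This verifies the assumed bound on the iterates and proves (b).
\end{proof}

\restate{Theorem~\ref{thm:char}(a)}{Under Assumption~\ref{as:uc}, $R_n(F(\sigma),1)\to0$.}

\begin{proof}
The classes $\cH_k$ are symmetric. Put $r_k=R_n(\cH_k,1)$, so that $r_0\le n^{-1/2}$. Fix $\delta,\tau\in(0,1)$ and consider \eqref{eq:class}. Since $|\psi_\omega(s)|\le m(\delta)|s|+s^2/\delta$, the terms with $|a_\omega|\le\tau\kappa_\omega$ contribute at most $m(\delta)+\tau/\delta$ to the sum. The other terms satisfy $\sum|a_\omega|\kappa_\omega\le1/\tau$.

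In these other terms, replace $\psi_\omega$ by an element of a finite uniform $\tau^2$-net $\Psi$ of the $1$-Lipschitz functions on $[-1,1]$ that vanish at $0$. Applying the contraction inequality \citep[Theorem 4.12]{lt91} to each element of $\Psi$ gives
\[
r_{k+1}\le A\big(r_0+m(\delta)+\tau/\delta+\tau+2|\Psi|\,r_k/\tau\big).
\]
Let $n\to\infty$, then $\tau\to0$, and then $\delta\to0$. By induction, $r_k\to0$ for every $k$. Lemma~\ref{lem:depth}(a) completes the proof.
\end{proof}

\subsection{Compression}
Fix a sample $x_1,\dots,x_n$ in the unit ball. A \emph{circuit} is a finite list of functions on the sample. Each entry is the constant $-1$ or $1/2$, a function $\ip{x_i,\cdot}$, or the sum, product, or maximum of two earlier entries. The circuit computes its last entry, and its size is the length of the list. Circuits of size at most $M$ compute at most $(n+3+3M^2)^M$ functions.

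Fix $p\in(2,3)$. We say that a class has \emph{cost} $c\ge1$ if, for each member $h$ and each $\varepsilon\in\{1,\frac12,\frac14,\dots\}$, there is a random circuit $\hat h$ of expected size at most $c\varepsilon^{-p}$ with $\E(\hat h(x_i)-h(x_i))^2\le\varepsilon^2$ for every $i$.

\begin{lemma}\label{lem:cost}
Let $m(s)=s$ and let $A$ be a power of $2$. Then $\cH_k$ has cost $(C_pA^p)^{k+1}$.
\end{lemma}
\begin{proof}
\emph{Linear functions.} We use the perceptron argument. Start with $\hat w=0$. While $|\ip{w-\hat w,x_i}|>\varepsilon$ for some $i$, add $\varepsilon x_i$ times the sign of this error to $\hat w$. Each step decreases $\Vert w-\hat w\Vert^2$ by at least $\varepsilon^2$. So $\cH_0$ has circuits of size $O(\varepsilon^{-2})$ and error at most $\varepsilon$.

Suppose now that $\cH_k$ has cost $c$. Let $\varepsilon=2^{-Q}$ and $\delta_q=2^q\varepsilon$ for $0\le q\le Q$. All estimates below hold at each sample point.

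\emph{One term.} Let $h\in\cH_k$, $\psi(0)=0$, and $|\psi'(s)|\le|s|$. We construct random circuits $Y_q$, with $Y_Q=0$, such that
\begin{equation}
\E(Y_q-\psi(h))^2\lesssim\delta_q^2(h^2+\varepsilon^2),\qquad
\E[\operatorname{size}Y_q]\lesssim(q+1)^2c\,\delta_q^{-p}.\label{eq:Y}
\end{equation}

Write $\delta=\delta_q$. Let $\psi_\delta$ be piecewise linear with nodes $\delta\mathbb Z\cap[-1,1]$. Its value is $0$ at the nodes with $|s|\le2\delta$, and is a multiple of $\delta^2$ nearest to $\psi(s)$ at the other nodes. Then $|\psi_\delta(s)-\psi(s)|\lesssim\delta(|s|+\delta)$. Moreover, $\psi_\delta$ is a constant plus a combination of $O(1/\delta)$ functions $\max\{s-i\delta,0\}$, and all the constants involved are bounded multiples of $\delta^2$. It therefore needs $O(\delta^{-2})$ entries.

Let $\tilde h$ be the median of $2q+5$ independent approximations of $h$ with accuracy $\delta/4$, clipped to $[-1,1]$. Put $Y_q=\psi_\delta(\tilde h)$. The median needs $O((q+1)^2)$ additional entries, which gives the size bound.

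Let $D=|\tilde h-h|$. By Chebyshev's inequality and a union bound over subsets of the copies, $\Pr(D>u\delta)\le(2u)^{-2q-5}$ for $u\ge1$. Hence
\[
\E[D^4;D>\delta]\le4^{-q}\delta^4=\delta^2\varepsilon^2,\qquad\E[D^2;D>\delta]\le\delta^2.
\]
If $D>\delta$, then $|Y_q-\psi(h)|\lesssim D(|h|+D)$. If $D\le\delta$, then $|Y_q-\psi(h)|\lesssim\delta|h|$, where for $|h|\le\delta$ we use that $Y_q=0$. This proves \eqref{eq:Y}.

\emph{The sum.} In \eqref{eq:class}, keep only the indices in
\[
\Omega=\{\omega:\varepsilon<|a_\omega|/\kappa_\omega<1/\varepsilon\}.
\]
Since $|\psi_\omega(h_\omega)|\le h_\omega^2\le1$, the discarded terms total at most $\varepsilon\sum\kappa_\omega^2h_\omega^2+\varepsilon\sum a_\omega^2\le2\varepsilon$. We also have
\begin{equation}
\sum_{\omega\in\Omega}\kappa_\omega^2(h_\omega^2+\varepsilon^2)\le2.\label{eq:two}
\end{equation}

For $\omega\in\Omega$ and $0\le q<Q$, choose $\lambda_{\omega q}$ between $a_\omega^24^q(q+1)^2$ and twice this number so that $|a_\omega|\kappa_\omega/\lambda_{\omega q}$ is a power of $2$. These powers lie in $[\varepsilon^5/2,1/\varepsilon]$, so $O(Q+1)$ entries generate all of them. Let $Z_{\omega q}$ be the sum of a Poisson$(\lambda_{\omega q})$ number of independent copies of $Y_{\omega,q}-Y_{\omega,q+1}$, independently for each pair $(\omega,q)$. Put
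\[
Z=\sum_{\omega\in\Omega}\sum_{q<Q}\frac{a_\omega\kappa_\omega}{\lambda_{\omega q}}Z_{\omega q}.
\]
The means telescope, so $\E Z=\sum_\Omega a_\omega\kappa_\omega\E Y_{\omega,0}$. By \eqref{eq:Y}, \eqref{eq:two}, and the Cauchy--Schwarz inequality, this is within $O(\varepsilon)$ of $\sum_\Omega a_\omega\kappa_\omega\psi_\omega(h_\omega)$. Furthermore,
\begin{align*}
\operatorname{Var}Z&=\sum_{\omega,q}\frac{a_\omega^2\kappa_\omega^2}{\lambda_{\omega q}}\E(Y_{\omega,q}-Y_{\omega,q+1})^2
\lesssim\varepsilon^2\sum_{\omega,q}\frac{\kappa_\omega^2(h_\omega^2+\varepsilon^2)}{(q+1)^2}\lesssim\varepsilon^2,\\
\E[\operatorname{size}Z]&\lesssim c\,\varepsilon^{-p}\sum_{q\ge0}(q+1)^42^{-(p-2)q}\le C_pc\,\varepsilon^{-p}.
\end{align*}
Add the circuit for $\ell$ and multiply by $A$. The root mean square error is $O(A\varepsilon)$. Rescaling $\varepsilon$ shows that $\cH_{k+1}$ has cost $C_pA^pc$.
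\end{proof}

\restate{Theorem~\ref{thm:gen}}{Under Assumption~\ref{as:lip}, $R_n(F(\sigma),1)\le\exp(P^{C_\alpha})n^{-\alpha}$ for $\alpha<1/2$, where $P=(2+K)e^{\mu(1)}$.}

\begin{proof}
We may assume $\alpha>1/3$. Choose $2<p<p'<1/\alpha$. Let $A$ be the smallest power of $2$ allowed in Lemma~\ref{lem:depth}(b). Let $\Gamma=C_pA^p\ge2$ be as in Lemma~\ref{lem:cost}, and take $\eta=\Gamma^{-1/(p'-p)}$. Then $\Gamma$ and $k_0$ are at most $P^{C_\alpha}$.

For a dyadic $\varepsilon\le1$, let $k$ be the smallest nonnegative integer with $\eta^k\le\varepsilon$. Then $\Gamma^k\le\Gamma\varepsilon^{-(p'-p)}$. Each $f/(8H)$ is within $\varepsilon$ of some $h\in\cH_{k_0+k}$. Put $\Lambda=\Gamma^{k_0+2}$. By Lemma~\ref{lem:cost} and two applications of Markov's inequality, some circuit of size at most $3\Lambda\varepsilon^{-p'}$ is within $\sqrt3\varepsilon$ of $h$ in the empirical $L^2$ norm. Counting circuits, we find that the empirical covering numbers of $F(\sigma)/(8H)$ satisfy
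\[
\log\mathcal N(\varepsilon)\lesssim\Lambda\varepsilon^{-p'}\log(2n\Lambda/\varepsilon)\qquad(0<\varepsilon\le1).
\]
Dudley's inequality \citep[see][Lemma A.5]{bartlett17} bounds the Rademacher average of this class by a constant times
\[
n^{-\alpha}+n^{-1/2}\int_{n^{-\alpha}}^1\sqrt{\log\mathcal N(\varepsilon)}\,\mathrm d\varepsilon
\le C_\alpha\Lambda n^{-\alpha}\Big(1+n^{(\alpha p'-1)/2}\sqrt{\log2n}\Big).
\]
The last factor is bounded because $\alpha p'<1$. Finally, $8HC_\alpha\Lambda\le\exp(P^{C'_\alpha})$.
\end{proof}

\subsection{Lower bounds}
\restate{Proposition~\ref{prop:radius}}{For softplus and $n\le e^{B/\sqrt8}$, we have $R_n(F_{\mathrm{orth}}(\sigma),B)\ge B/8-2$.}

\begin{proof}
We work in $\R^{n+1}$ with basis $e_0,\dots,e_n$ and inputs $Be_1,\dots,Be_n$. Let $\delta=B/\sqrt8$, $u_i=(e_i-e_0)/\sqrt2$, and
\[
T_i(z)=z-\sigma(\ip{u_i,z}-\delta)u_i .
\]
We have $s-\sigma(s-\delta)=\delta-\sigma(\delta-s)$, and $\sigma(s+b)-b\to s$ as $b\to\infty$. Hence $T_i$ is a locally uniform limit of softplus layers composed with affine isometries. The isometries can be absorbed into the adjacent layers and the readout.

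Given $I\subseteq\{1,\dots,n\}$, compose the maps $T_i$ for $i\in I$ and read the coordinate $e_0$. With the ReLU in place of $\sigma$, the map $T_i$ moves only the $i$th input and gives it the output $B/4$. Along these trajectories and that of $0$, every argument of $\sigma$ has absolute value at least $\delta$. There, softplus differs from the ReLU by at most $e^{-\delta}$. Since each $T_i$ is $1$-Lipschitz, each trajectory has total error at most $ne^{-\delta}\le1$. The centered output is therefore within $2$ of $(B/4)\mathbf 1_{i\in I}$. Take $I=\{i:\xi_i=1\}$.
\end{proof}

For the rest of this appendix, $\sigma$ is regular and not affine, with Lipschitz constant $1$. For $b\in\R$ and $\delta>0$, consider the adjacent secant slopes and their defects
\[
g_\pm=\pm\sigma_b(\pm\delta)/\delta,\qquad D_\pm=1-g_\pm^2 .
\]

\begin{lemma}\label{lem:secant}
If Assumption~\ref{as:uc} fails, there is a rational $c\in(0,1]$ such that
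\begin{equation}
|g_+-g_-|>c\,(D_++D_-)\label{eq:bad}
\end{equation}
holds for pairs $(b,\delta)$ with arbitrarily small $\delta$.
\end{lemma}
\begin{proof}
Suppose not. Then for each $c\in(0,1/10]$ there is $\delta_0$ such that \eqref{eq:bad} fails for all $b$ and all $\delta\le\delta_0$. For such pairs, $|D_+-D_-|\le2|g_+-g_-|\le(D_++D_-)/5$, so $\max D_\pm\le\frac32\min D_\pm$.

If one defect vanished, then $g_+=g_-\in\{-1,1\}$. This would propagate along adjacent intervals and make the $1$-Lipschitz function $\sigma$ affine. Thus $D_\pm>0$, and
\begin{equation}
|\artanh g_+-\artanh g_-|\le|g_+-g_-|/\min D_\pm\le3c.\label{eq:hyp}
\end{equation}
Letting $\delta\to0$ and then $c\to0$ shows that the one-sided derivatives agree. Hence $\sigma$ is $C^1$.

The secant slope of an interval lies between those of its two halves. By \eqref{eq:hyp}, the slope $g^{(k)}$ on $[b,b+2^{-k}\delta_0]$ satisfies $1-|g^{(k)}|\ge c_be^{-0.6k}$ for some $c_b>0$. If $|\sigma'(b)|=1$, regularity would give $1-|g^{(k)}|=O(2^{-k})$. This is impossible, since $\log2>0.6$. So $\theta$ is finite and continuous.

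Near $\pm\infty$, convexity or concavity puts $\sigma'(b)$ between $g_-$ and $g_+$. Applying \eqref{eq:hyp} at $b$ and at $b+\delta$ gives $|\theta(b+\delta)-\theta(b)|\le6c$ there, for $\delta\le\delta_0$. Thus $\theta$ is uniformly continuous, a contradiction.
\end{proof}

Fix $B$ and $n$. Call an $n\times n$ matrix $G$ \emph{reachable} if, for each $\eta>0$ and all sufficiently large $d$, some sequence of orthogonal layers of width $d$ gives vectors $z_L(Be_i)-z_L(0)$ whose Gram matrix is within $\eta$ of $G$. Here we allow $L=0$, so $B^2\,\mathrm{Id}$ is reachable.

\begin{lemma}\label{lem:gram}
Let $G$ be reachable, $s\in\R^n$, and $G-ss^\top\succ0$. Then $G-ss^\top+\sigma_b(s)\sigma_b(s)^\top$ is reachable for every $b\in\R$. Moreover, for all large $d$, some orthogonal network with a unit readout vector satisfies $f(Be_i)=s_i$ for all $i$.
\end{lemma}
\begin{proof}
Let the centered outputs $y_i\in\R^d$ have a Gram matrix $G'$ so close to $G$ that $G'-ss^\top\succ0$. Realize the latter as the Gram matrix of vectors $y_i'\in\R^{d-1}$ with coordinates $O_{n,B}(d^{-1/2})$. For this, take a realization in $\R^n$, repeat each coordinate $\lfloor(d-1)/n\rfloor$ times, rescale, and pad with zeros. The families $y_i$ and $(s_i,y_i')$ have the same Gram matrix, so an orthogonal matrix $W$ maps the first to the second. The first row of $W$ is the required readout.

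For the first claim, use $W$ as a new layer. Choose its bias so that the pre-activation at input $0$ is $(b,z,\dots,z)$, where $\sigma'(z)$ exists and $|\sigma'(z)|$ is close to $1$. As $d\to\infty$, the new centered outputs differ from $(\sigma_b(s_i),\sigma'(z)y_i')$ by $o(1)$ in norm.
\end{proof}

\restate{Theorem~\ref{thm:char}(b)}{If Assumption~\ref{as:uc} fails, there is $\gamma>0$ such that, for all $B$, $n$, and $I$, orthogonal networks of every large width realize $f(Be_i)=\gamma B\,\mathbf 1_{i\in I}$.}

\begin{proof}
Take $c$ and $(b,\delta)$ as in \eqref{eq:bad}, and put $\gamma=c/9$. Let $X$ equal $-\delta$ with probability $p$ and $\delta$ otherwise. Direct expansion gives
\begin{align*}
\E X^2-\E\sigma_b(X)^2&=\delta^2\ell,&\ell&=pD_-+(1-p)D_+,\\
(\E\sigma_b(X))^2-(\E X)^2&=\delta^2q,&q&=p(1-p)(g_+-g_-)^2\\
&&&\quad+(2p-1)\big((1-p)D_+-pD_-\big).
\end{align*}
We claim that some $p\in\{\frac12,\frac12\pm\frac c8\}$ gives $q>0$ and $q\ge c^2\ell/16$.

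Suppose first that $|g_++g_-|\ge1$. Then $|D_+-D_-|>c(D_++D_-)$. By symmetry, assume $D_-<D_+$, so that $D_-\le(1-c)D_+$. The choice $p=\frac12+\frac c8$ gives $q\ge c^2D_+/16$, and $\ell\le D_+$.

Suppose next that $|g_++g_-|<1$. Then either $|g_+-g_-|>1$ or $D_++D_-\ge1$. In both cases $|g_+-g_-|\ge c$. The choice $p=\frac12$ gives $q\ge c^2/4$, and $\ell\le1$. This proves the claim.

Consider the random vector whose coordinates in $I$ are independent copies of $X$ and whose other coordinates are $0$. Since $p$ is rational, its law is the empirical distribution of a list of $M$ vectors, where $M$ depends only on $n$ and $c$. A \emph{cycle} applies Lemma~\ref{lem:gram} once with each vector in the list. It increases each off-diagonal entry in $I\times I$ by $M\delta^2q$ and decreases each diagonal entry in $I$ by $M\delta^2\ell$. After $k$ cycles, with $T=kM\delta^2q$, the matrix is
\[
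G=B^2\,\mathrm{Id}+T\,\mathbf 1_I\mathbf 1_I^\top-T(1+\ell/q)\operatorname{diag}(\mathbf 1_I).
\]
If $T\le2\gamma^2B^2$, then $T(1+\ell/q)\le34B^2/81$. Therefore
\[
G\succeq\tfrac12B^2\,\mathrm{Id}+T\,\mathbf 1_I\mathbf 1_I^\top .
\]

Choose the pair $(b,\delta)$ so that $(M+1)n\delta^2<\gamma^2B^2$. Each step changes the matrix by at most $n\delta^2$ in operator norm, so the hypothesis of Lemma~\ref{lem:gram} holds throughout these cycles. Since $0<q\le1$, we can stop at some $T\in[\gamma^2B^2,2\gamma^2B^2]$. The last assertion of Lemma~\ref{lem:gram}, with $s=\gamma B\,\mathbf 1_I$, gives the required network for all large $d$. There are finitely many sets $I$, so one $d$ serves all of them. Taking $I=\{i:\xi_i=1\}$ gives the lower bound $\gamma B/2$.
\end{proof}

\end{document}
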